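\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Ass}{Assumption}
\theoremstyle{definition}
\newtheorem{Alg}{Algorithm}
\newtheorem{Exm}{Example}

\newcommand{\Span}{\operatorname{span}}
\newcommand{\sep}{\operatorname{sep}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
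\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\hC}{\widehat{\mathbf{C}}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bGa}{\boldsymbol{\Gamma}}
\newcommand{\bDe}{\boldsymbol{\Delta}}
\newcommand{\bSi}{\boldsymbol{\Sigma}}
\newcommand{\bde}{\boldsymbol{\delta}}
\newcommand{\bet}{\boldsymbol{\eta}}
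\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the Accumulation of Inner Errors in the Shift-Invert Residual Arnoldi
and Jacobi--Davidson Methods for Non-Hermitian Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jia and Li analyzed how an inexact inner solve affects one subspace expansion
in the Shift-Invert Residual Arnoldi (SIRA) method and in the Jacobi--Davidson
(JD) method with a fixed target $\sigma$. We analyze the whole unrestarted
iteration, with all earlier errors left in the subspace, for the simple
eigenvalue of a general complex matrix nearest to $\sigma$. Let $\rho<1$ be the
convergence factor that potential theory yields for the exact method from a
resolvent bound. We prove that after $k$ inexact expansions the subspace error
and the smallest residual norm so far are still $O(\rho^k)$, provided that the
inner errors stay below a fixed explicit tolerance, the initial approximation is
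accurate enough, and the shift-inverted Ritz value nearest to the initial one is
selected. The tolerance and the constants depend neither on $k$ nor on the order
of the matrix. With harmonic extraction no further condition on the matrix is
needed. With standard extraction $\sigma$ must lie outside the field of values
of the deflated matrix, and this condition cannot be dropped: whenever it fails,
the standard methods can stagnate until the subspace is a hyperplane, for every
positive tolerance and from arbitrarily accurate starting vectors.

\smallskip
{\bf Keywords.} Inexact eigensolver, SIRA method, JD method, harmonic extraction,
accumulation of errors, non-normal matrix, Green's function, stagnation.

\smallskip
{\bf AMS subject classifications.} 65F15, 15A18, 65F10, 31A15.
\end{abstract}

\section{Introduction}

We study the eigenproblem
\begin{equation}
\bA\bx=\lambda\bx,\qquad \|\bx\|=1,
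\end{equation}
for a large matrix $\bA\in\mathbb{C}^{n\times n}$, which need not be normal or
diagonalizable. A target $\sigma\in\mathbb{C}$ is given, the eigenvalues satisfy
\[
0<|\lambda_1-\sigma|<|\lambda_2-\sigma|\le\cdots\le|\lambda_n-\sigma|,
\]
and the pair sought is $(\lambda,\bx)=(\lambda_1,\bx_1)$. Thus
$\mu=1/(\lambda-\sigma)$ is the dominant eigenvalue of $\bB=(\bA-\sigma\bI)^{-1}$.

The Shift-Invert Residual Arnoldi (SIRA) method \cite{lee,leestewart} and the
Jacobi--Davidson (JD) method \cite{sleijpen} with the fixed target $\sigma$ both
extract an approximate eigenpair $(\nu,\by)$, $\|\by\|=1$, from a search subspace
$\cV$. With $\br=\bA\by-\nu\by$, standard extraction imposes $\br\perp\cV$ and
harmonic extraction imposes $\br\perp(\bA-\sigma\bI)\cV$. SIRA then enlarges
$\cV$ by the solution of
\begin{equation}\label{sira}
(\bA-\sigma\bI)\bu_S=\br,
\end{equation}
and JD enlarges it by the solution of
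\begin{equation}\label{jd}
(\bI-\by\by^H)(\bA-\sigma\bI)\bu_J=-(\bI-\by\by^H)\br,\qquad \bu_J\perp\by .
\end{equation}
Started from one vector and run with exact solves, the methods build Krylov
subspaces of $\bB$. In practice (\ref{sira}) and (\ref{jd}) are solved by inner
iterations. The Krylov structure is then lost, and one would like to know how
much inner accuracy preserves the Krylov rate of convergence.

For the shift-invert Arnoldi method, the relaxation theory of Simoncini
\cite{simoncini} and of Freitag and Spence \cite{freitag} asks for early solves
about as accurate as the final result. For JD, Notay \cite{notay02} and
Hochstenbach and Notay \cite{hochstenbach} relate inner and outer residuals
without subspace acceleration. Lee and Stewart \cite{leestewart} observed that
SIRA tolerates rough solves at all steps. Their analysis rests on several
hypotheses about the computed quantities and gives no explicit tolerance; see the
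discussion in \cite{jiali,jiali2}.

The closest earlier work is that of Jia and Li \cite{jiali}. Let $\eps$ be the
relative error of the inner solution, $\tilde\eps$ the relative error of its
component orthogonal to $\cV$, and $\cV_+$ and $\tilde\cV_+$ the exactly and
inexactly expanded subspaces. Theorems 3 and 4 of \cite{jiali} give
\begin{equation}\label{onestep}
\eps\le c\,\tilde\eps,\qquad
\bigl|\sin\angle(\tilde\cV_+,\bx)-\sin\angle(\cV_+,\bx)\bigr|
\le2\tilde\eps\sin\angle(\cV,\bx),
\end{equation}
where $c$ depends on the separation of $\mu$ and on the direction of the error.
These results were extended to harmonic extraction \cite{jiali2} and to singular
value problems \cite{huangjia}, and they still underlie the choice of inner
tolerances in recent algorithms \cite{huang}. They leave two questions open.
First, the left inequality in (\ref{onestep}) does not show that a small $\eps$
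produces a small $\tilde\eps$. Second, the right inequality compares two
expansions of the same subspace, so it cannot be iterated once the two runs have
separated. Jia and Li point out the second limitation and remark that an analysis
including all previous perturbations appears impossible.

For linear systems, multistep results are known for inexactly preconditioned
conjugate gradients \cite{golubye,notay00} and, recently, for flexible GMRES
\cite{guettel1,guettel2}. In \cite{guettel2}, G\"uttel and Nyman show that
Elman's one-step factor survives a fixed inner tolerance when the field of values
of the preconditioned matrix excludes the origin. We know of no result, for
non-Hermitian eigenproblems, showing that a fixed tolerance preserves the rate of
optimal polynomial acceleration.

In this paper we prove such a result. Scale the problem so that $\|\bB\|=1$. Take
any domain containing $\mu$ and $\infty$ on which the resolvent of $\bB$, with
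$\mu$ deflated, is bounded by $K$. Let $G$ be the value at $\mu$ of its Green's
function, so that $\rho=e^{-G}$ is the usual convergence factor for exact Krylov
subspaces. Our main result, Theorem~\ref{main}, states that the inexact subspaces
$\cV_1\subset\cV_2\subset\cdots$ satisfy
\[
\sin\angle(\cV_{k+1},\bx)\le 4K(18KM)^{p}\,\rho^k\,\sin\angle(\cV_1,\bx),
\qquad p=\dim\cV_1,
\]
and that the smallest residual norm so far decays at the same rate. The inner
errors may be arbitrary below a tolerance $\eps_*$ whose reciprocal is
polynomially bounded in $K$, $M$ and $1/G$. The first approximation must be
accurate enough, and each step must select the shift-inverted Ritz value nearest
to the first one. For harmonic extraction $M=1$, the angles are those of
$(\bA-\sigma\bI)\cV_j$, and nothing more is assumed of $\bA$. For standard
extraction, $\sigma$ must lie outside the field of values of the deflated $\bA$,
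and $M$ quantifies this condition. Theorem~\ref{stag} shows that the condition is
necessary. We make no uniform separation assumption on the Ritz values, such as
the one in \cite{jiastewart}. Under a stronger field of values condition,
Theorem~\ref{nearest} covers the selection of the Ritz value nearest to $\sigma$.

The comparison is with the a priori bound for the exact method, not with an
individual exact run. We assume exact arithmetic and no restarts. Our constants
are pessimistic and do not certify the particular tolerances recommended in
\cite{jiali}.

Section~\ref{sec:form} puts the methods into one form and states the assumptions.
Section~\ref{sec:exp} bounds $\tilde\eps$ by $\eps$ and estimates the joint
conditioning of all expansion vectors. Section~\ref{sec:many} proves the
multistep estimate by applying the maximum principle to the volume spanned by
their images under a resolvent. Section~\ref{sec:ritz} shows that suitable Ritz
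values exist at every step and completes the convergence theory.
Section~\ref{sec:ex} contains lower bounds and examples, and
Section~\ref{sec:concl} lists open problems.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the 2-norm, the
Frobenius norm and the trace norm, $\kappa(\bZ)$ for the condition number,
$\cF(\bZ)$ for the field of values, and $\re\bZ=(\bZ+\bZ^H)/2$. The symbol
$\succeq$ refers to the semidefinite order. We put
$\vol(\bZ)=\det(\bZ^H\bZ)^{1/2}$, and $\sep(z,\bZ)$ is the smallest singular
value of $\bZ-z\bI$. If $\bP$ is the orthogonal projector onto $\cV$, then
$\sin\angle(\cV,\bx)=\|(\bI-\bP)\bx\|$. Finally, $\bPi=\bI-\bx\bx^H$, the matrix
$[\bx,\bX_\perp]$ is unitary, and the deflated matrices are
\[
\bA_2=\bX_\perp^H\bA\bX_\perp,\qquad
\bL=\bX_\perp^H\bB\bX_\perp=(\bA_2-\sigma\bI)^{-1}.
\]
The normalization $\|\bB\|=1$ is in force throughout.

\section{A common form of the inexact SIRA and JD methods}\label{sec:form}

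Let $\bC$ be either $\bA-\sigma\bI$ or $\bI$. We call $(\theta,\by)$ a \emph{Ritz
pair} of $\cV$ if $\by\in\cV$, $\|\by\|=1$ and $\bC(\bB-\theta\bI)\by\perp\cV$.

\begin{Alg}\label{alg}
Given a subspace $\cV_1$ of dimension $p\ge1$, for $j=1,2,\ldots$:
\begin{enumerate}
\item Select a Ritz pair $(\theta_j,\by_j)$ of $\cV_j$, and let
$\bu_j=(\bB-\theta_j\bI)\by_j$. Stop if $\bu_j=\mathbf 0$.
\item Take any $\tilde\bu_j=\bu_j+\bff_j$ with $\|\bff_j\|\le\eps_j\|\bu_j\|$.
\item Set $\cV_{j+1}=\cV_j+\Span\{\tilde\bu_j\}$.
\end{enumerate}
\end{Alg}

We write $s_j=\sin\angle(\cV_j,\bx)$, a nonincreasing sequence. Statements about
an index $k\ge1$ presuppose that $k$ expansions have been made. The next theorem
is an inexact form of the equivalence in \cite[Theorem 1]{jiali}, combined with
the well-known interpretation of harmonic extraction (see \cite{jiali2}). For JD
we always assume that (\ref{jd}) is solvable, that is, $\by^H\bB\by\ne0$.

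\begin{Thm}\label{form}
Suppose that the selected values satisfy $\nu\ne\sigma$, and put
$\theta=1/(\nu-\sigma)$.
\begin{enumerate}
\item[\rm(i)] With standard extraction, if the $j$th system {\rm(\ref{sira})} or
{\rm(\ref{jd})} is solved with relative error at most $\eps_j$, then the search
subspaces form a run of Algorithm~{\rm\ref{alg}} with $\bC=\bA-\sigma\bI$.
\item[\rm(ii)] With harmonic extraction, if {\rm(\ref{sira})} is solved with
relative residual at most $\eps_j$, or {\rm(\ref{jd})} with relative error at
most $\eps_j/\kappa(\bB)$, then the images of the search subspaces under
$\bA-\sigma\bI$ form a run of Algorithm~{\rm\ref{alg}} with $\bC=\bI$.
\end{enumerate}
\end{Thm}

\begin{proof}
Let $\bu=(\bB-\theta\bI)\by$. Then $(\bA-\sigma\bI)\bu=-\theta\br$ and
$\bu=-\theta\bu_S$, which proves (i) for SIRA. For either extraction, the
solution of (\ref{jd}) is $\bu_J=\zeta\bB\by-\by=\zeta(\bI-\by\by^H)\bu$ with
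$\zeta=1/(\by^H\bB\by)$. Since $\by\in\cV$, the vectors $\bu_J+\bff$ and
$\bu+\bff/\zeta$ give the same expansion, and $\|\bff\|\le\eps\|\bu_J\|$ implies
$\|\bff/\zeta\|\le\eps\|\bu\|$. So a JD step with relative error at most $\eps$
is a SIRA step with relative error at most $\eps$, and hence with relative
residual at most $\kappa(\bB)\eps$.

It remains to treat harmonic SIRA. Put
$\by'=(\bA-\sigma\bI)\by/\|(\bA-\sigma\bI)\by\|$. Then
$(\bB-\theta\bI)\by'=-\theta\br/\|(\bA-\sigma\bI)\by\|$ is orthogonal to
$(\bA-\sigma\bI)\cV$. This subspace is expanded by
$(\bA-\sigma\bI)\tilde\bu_S$, which differs from $\br$ by at most $\eps_j\|\br\|$.
\end{proof}

In case (ii), bounds for Algorithm~\ref{alg} carry over to the original
quantities. Indeed, $\bx=(\lambda-\sigma)\bB\bx$ gives
$\sin\angle(\cV,\bx)\le|\lambda-\sigma|\sin\angle((\bA-\sigma\bI)\cV,\bx)$. The
harmonic condition gives $\|(\bA-\sigma\bI)\by\|\le|\nu-\sigma|$, so that
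$\|\br\|\le|\nu-\sigma|^2\|(\bB-\theta\bI)\by'\|$.

Our first assumption only fixes the rate to be proved.

\begin{Ass}\label{ass1}
$\cD$ is a connected open subset of the extended complex plane containing $\mu$
and $\infty$, and $K\ge1$ is such that $\sep(z,\bL)\ge1/K$ for all finite
$z\in\cD$.
\end{Ass}

Fix an eigenvalue $z_0$ of $\bL$. Then $|z_0|\le1$ and
$\cD\subset\{|z-z_0|>1/K\}$, so $\cD$ has a Green's function $g(z,w)$. Define
\[
G=g(\mu,\infty)>0,\qquad \rho=e^{-G}.
\]
The number $\rho$ is the asymptotic convergence factor of the polynomials that
equal one at $\mu$ and are smallest on the complement of $\cD$. This is the
classical source of rates for exact Krylov methods \cite{driscoll,nevanlinna}.
Assumption~\ref{ass1} can always be met. For instance, let $q$ be a polynomial of
degree $m$ with $q(\mu)=1$ and $\|q(\bL)\|<b<1$, such as a high power of $z/\mu$.
Then $\cD=\{|q|>b\}$ is admissible and $\rho=b^{1/m}$. Factoring $\bL-z\bI$ out
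of $q(\bL)-q(z)\bI$ gives a $K$ that depends only on $q$ and $b-\|q(\bL)\|$.

We use the following facts from \cite[Sections 3.6 and 4.4]{ransford}. Green's
function is symmetric, increases with the domain, is bounded away from its pole,
and tends to zero at all boundary points outside a polar set. The \emph{extended
maximum principle} says that a subharmonic function on a domain with nonpolar
boundary is nonpositive if it is bounded above and its upper limits are
nonpositive at all boundary points outside a polar set.

\begin{Ass}\label{ass2}
Either $\bC=\bI$, or $\bC=\bA-\sigma\bI$ and
$d_\sigma=\dist(\sigma,\cF(\bA_2))>0$.
\end{Ass}

Both assumptions are in force through Section~\ref{sec:ritz}.

\begin{Lem}\label{coercive}
There are scalars $\alpha,\beta$ such that $\hC=(\alpha\bI+\beta\bx\bx^H)\bC$
satisfies $\re\hC\succeq\bI$. Put
\[
M=(|\alpha|+|\beta|)\|\bC\|\ge\|\hC\|\ge1,\qquad
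\chi=\frac{|\beta|}{|\alpha|+|\beta|}\le1 .
\]
For $\bC=\bI$ we can take $M=1$ and $\chi=0$. For $\bC=\bA-\sigma\bI$ we can take
$M\le6\|\bC\|^3/(d_\sigma|\lambda-\sigma|^2)$.
\end{Lem}

\begin{proof}
The first case is clear. In the second, the convexity of $\cF(\bA_2)$ gives
$\alpha_0$ with $|\alpha_0|=1$ and
$\re(\alpha_0(\bA_2-\sigma\bI))\succeq d_\sigma\bI$. Let
$t=d_\sigma|\lambda-\sigma|^2/\|\bC\|^2\le\min\{d_\sigma,|\lambda-\sigma|\}$ and
$\beta_0=t\mu-\alpha_0$, so that $|\beta_0|\le2$. For $\bw=\xi\bx+\bv$ with
$\bv\perp\bx$,
\[
\re\,\bw^H(\alpha_0\bI+\beta_0\bx\bx^H)\bC\bw
\ge t|\xi|^2-t|\mu|\,\|\bC\|\,|\xi|\,\|\bv\|+d_\sigma\|\bv\|^2
\ge\frac t2|\xi|^2+\frac{d_\sigma}2\|\bv\|^2\ge\frac t2\|\bw\|^2 .
\]
Take $(\alpha,\beta)=(2/t)(\alpha_0,\beta_0)$.
\end{proof}

\section{Inner accuracy and the conditioning of the expansion vectors}
\label{sec:exp}

We begin with a single step.

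\begin{Lem}\label{single}
Let $\cV$ have the orthonormal basis $\bV$ and the orthogonal projector $\bP$,
and let $s=\sin\angle(\cV,\bx)$ satisfy $M\chi s\le1/2$. Then $\bV^H\bC\bV$ is
nonsingular, and the projector $\bQ=\bV(\bV^H\bC\bV)^{-1}\bV^H\bC$ has norm at
most $2M$. The Ritz values of $\cV$ are the eigenvalues of $\bH=\bV^H\bQ\bB\bV$
and have modulus at most $2M$. For every Ritz pair $(\theta,\by)$ and
$\bu=(\bB-\theta\bI)\by$,
\begin{equation}\label{three}
|\theta-\mu|\le4M\sin\angle(\by,\bx),\qquad
\|\bP\hC\bu\|\le M\chi s\|\bu\|,\qquad
\|(\bI-\bP)\bu\|\ge\frac{\|\bu\|}{2M}.
\end{equation}
\end{Lem}

\begin{proof}
With $\bc=\bV^H\bx$ and $\bx_\perp=(\bI-\bP)\bx$, we have
\[
\bV^H\hC\bV=(\alpha\bI+\beta\bc\bc^H)\bV^H\bC\bV+\beta\,\bc\,\bx_\perp^H\bC\bV .
\]
The singular values of the left side are at least one, and the last term has norm
at most $M\chi s\le1/2$. Hence $\|(\bV^H\bC\bV)^{-1}\|\le2(|\alpha|+|\beta|)$ and
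$\|\bQ\|\le2M$. The Ritz condition reads $\bQ\bB\by=\theta\by$, which gives the
claims on $\bH$. It also gives $(\theta-\mu)\by=\bQ(\bB-\mu\bI)\bPi\by$, and so
the first inequality in (\ref{three}). Since $\bC\bu\perp\cV$, we have
$\bP\hC\bu=\beta\,\bP\bx\,(\bx_\perp^H\bC\bu)$, which gives the second. The third
follows from
\[
\|\bu\|^2\le|\bu^H\hC\bu|\le\|\bu\|\,\|\bP\hC\bu\|+M\|(\bI-\bP)\bu\|\,\|\bu\|.
\qedhere
\]
\end{proof}

For Algorithm~\ref{alg}, the last inequality in (\ref{three}) yields
\[
\tilde\eps\le2M\eps,
\]
the converse missing from (\ref{onestep}). It does not suffice for many steps,
because vectors that each make a large angle with the span of their predecessors
can still form an exponentially ill-conditioned basis. We need a joint estimate.

Consider a run such that
\begin{equation}\label{hyp}
\theta_j\in\cD\quad\hbox{and}\quad \eps_j+\chi s_j\le\frac1{4M^2},
\qquad j=1,\ldots,k.
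\end{equation}
Define
\begin{equation}\label{ej}
e_j=\eps_j+\chi s_j+K|\theta_j-\mu|,\qquad S_k=\sum_{j=1}^ke_j .
\end{equation}
Let $\bV_1$ be an orthonormal basis of $\cV_1$ whose last $p-1$ columns are
orthogonal to $\bx$, and put
\[
\bw_j=\frac{\tilde\bu_j}{\|\tilde\bu_j\|},\qquad
\bW=[\bV_1,\bw_1,\ldots,\bw_k],\qquad \bGa=\bW^H\bW .
\]

\begin{Thm}\label{cond}
Assume {\rm(\ref{hyp})}. Then $\bW$ has full column rank. Let $d_0\ge0$,
$d_j\ge e_j$ for $1\le j\le k$, $S=\sum_{j=1}^kd_j$ and
$\bD=\diag(d_0\bI_p,d_1,\ldots,d_k)$. Then
\begin{equation}\label{logdet}
\log\det(\bI+\bD^{1/2}\bGa^{-1}\bD^{1/2})\le M^2pd_0+10M^4S .
\end{equation}
Let $\bD_0$ denote $\bD$ with $d_0=0$, and let $\bDe=[\bde_1,\ldots,\bde_k]$
satisfy $\|\bde_j\|\le a\,d_j$. Then
\begin{equation}\label{trace}
\tr\bigl(\bD_0(\bGa+\bD_0)^{-1}\bigr)\le10M^4S,\qquad
\bigl\|[\mathbf 0,\bDe](\bGa+\bD_0)^{-1/2}\bigr\|_*\le4aM^2S .
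\end{equation}
\end{Thm}

\begin{proof}
Let $\bW_j$ consist of the first $p+j$ columns of $\bW$, and let $\bD^{(j)}$ be
the corresponding leading block of $\bD$. For $t\in\{0,1\}$ put
$\bT_j(t)=\bW_j^H\hC\bW_j+t\bD^{(j)}$. Let $\bP_j$ be the orthogonal projector
onto $\cV_j$, the range of $\bW_{j-1}$. From (\ref{three}) and
$\|\bu_j\|\le2\|\tilde\bu_j\|$,
\begin{equation}\label{nearorth}
\|\bP_j\hC\bw_j\|\le2M(\eps_j+\chi s_j).
\end{equation}

Suppose that $\bW_{j-1}$ has full column rank, as is true for $j=1$. Since
$\re\bT_{j-1}(t)\succeq\bW_{j-1}^H\bW_{j-1}$, the matrix
$\bN(t)=\bW_{j-1}\bT_{j-1}(t)^{-1}\bW_{j-1}^H$ is defined. It is a contraction,
because $\bc=\bT_{j-1}(t)^{-1}\bW_{j-1}^H\bh$ satisfies
\[
\|\bW_{j-1}\bc\|^2\le\re\,\bc^H\bT_{j-1}(t)\bc\le\|\bW_{j-1}\bc\|\,\|\bh\|.
\]
By the Schur complement formula,
\[
\pi_j(t):=\frac{\det\bT_j(t)}{\det\bT_{j-1}(t)}
=\bw_j^H\hC\bw_j+td_j-\bw_j^H\hC\,\bN(t)\,\bP_j\hC\bw_j .
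\]
The first term has modulus at least one. By (\ref{nearorth}) and (\ref{hyp}), the
last has modulus at most $\min\{1/2,\,2M^2d_j\}$. Hence $|\pi_j(0)|\ge1/2$, so
$\bT_j(0)$ is nonsingular and $\bW_j$ has full column rank. Moreover,
\[
|\pi_j(1)/\pi_j(0)|\le1+2(d_j+4M^2d_j)\le1+10M^2d_j .
\]
Since $\|\bT_0(0)^{-1}\|\le1$, we also have
$|\det\bT_0(1)/\det\bT_0(0)|\le(1+d_0)^p$. Multiplying these bounds and writing
$\bT=\bW^H\hC\bW$, we obtain
\begin{equation}\label{detT}
\log|\det(\bI+\bD^{1/2}\bT^{-1}\bD^{1/2})|\le pd_0+10M^2S .
\end{equation}

The matrix $\bZ=\bGa^{-1/2}\bT\bGa^{-1/2}$ is a compression of $\hC$. Therefore
$\re(\bZ^{-1})=\bZ^{-1}(\re\bZ)\bZ^{-H}\succeq M^{-2}\bI$, that is,
$\re(\bT^{-1})\succeq M^{-2}\bGa^{-1}$. The Ostrowski--Taussky inequality
\cite[Section 7.8]{horn} states that $|\det\bY|\ge\det\re\bY$ when $\re\bY$ is
positive definite. If $t_i\ge0$ are the eigenvalues of
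$\bD^{1/2}\bGa^{-1}\bD^{1/2}$, the left side of (\ref{detT}) is thus at least
$\sum_i\log(1+t_i/M^2)\ge M^{-2}\sum_i\log(1+t_i)$. This proves (\ref{logdet}).

For $d_0=0$, the trace in (\ref{trace}) equals
$\sum_it_i/(1+t_i)\le\sum_i\log(1+t_i)\le10M^4S$. Finally, write
$[\mathbf 0,\bDe]=\bY\bD_0^{1/2}$ with $\|\bY\|_F^2\le a^2S$. The trace norm in
(\ref{trace}) is at most
$\|\bY\|_F\|\bD_0^{1/2}(\bGa+\bD_0)^{-1/2}\|_F\le\sqrt{10}\,aM^2S$.
\end{proof}

\section{Subspace improvement over many steps}\label{sec:many}

We move the eigenvalue $\mu$ to $z_0$ and define
\[
\bB_0=z_0\bx\bx^H+\bPi\bB\bPi,\qquad \bR(z)=(\bB_0-z\bI)^{-1},\qquad
\bR=\bR(\mu).
\]
Then $\|\bB_0\|\le1$ and $\|\bR^{-1}\|\le2$. On $\cD$, the matrix $\bR(z)$ is
analytic, has norm at most $K$, commutes with $\bPi$, and maps $\bx$ to
$\bx/(z_0-z)$. Since $\bPi\bB=\bPi\bB\bPi$, we have $\bB=\bB_0+\bx\ba^H$ with
$\|\ba\|\le2$. Also $\bPi\bu_j=(\bB_0-\theta_j\bI)\bPi\by_j$, whence
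\begin{equation}\label{angle}
\sin\angle(\by_j,\bx)=\|\bPi\by_j\|\le K\|\bu_j\|\qquad\hbox{if }\theta_j\in\cD .
\end{equation}

For a matrix $\bZ$ let $\Theta(\bZ)=\det(\bI+(\bZ^H\bZ)^{1/2})$. It is at most
$e^{\|\bZ\|_*}$ and at most $(1+\|\bZ\|)^{\operatorname{rank}\bZ}$. Moreover,
\begin{equation}\label{Theta}
\Theta(\bZ_1+\bZ_2)\le\Theta(\bZ_1)\Theta(\bZ_2),\qquad
\vol(\bV+\bZ)\le\Theta(\bZ)\quad\hbox{if }\bV^H\bV=\bI .
\end{equation}
The first inequality is Rotfel'd's \cite[Section IV.2]{bhatia}. For the second,
multiply on the right by a unitary matrix that makes the columns of $\bZ$
orthogonal, and apply Hadamard's inequality. Put
\[
c_1=5M^4+32KM^2 .
\]

\begin{Lem}\label{volume}
Assume {\rm(\ref{hyp})}. Let $d_j\ge e_j$ be positive and $S=\sum_{j=1}^kd_j$.
Let $\bZ\in\mathbb{C}^{n\times p}$ with $\|\bZ\|\le2K$, let
$\bDe=[\bde_1,\ldots,\bde_k]$ with $\|\bde_j\|\le4Kd_j$, and let
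$\bet\in\mathbb{C}^k$. Then
\[
\vol\bigl(\bR\bW+[\bZ,\bDe+\bx\bet^T]\bigr)\le(9KM)^p\,e^{c_1S}
\Bigl(1+2\Bigl(\sum_{j=1}^k\frac{|\eta_j|^2}{d_j}\Bigr)^{1/2}\Bigr)\vol(\bR\bW).
\]
\end{Lem}

\begin{proof}
Take $d_0=M^{-2}$ in Theorem~\ref{cond}, and put
\[
\bX=\begin{bmatrix}\bR\bW\\ \frac12\bD^{1/2}\end{bmatrix},\qquad
\bN=(\bX^H\bX)^{-1/2},\qquad \bF=[\bZ,\bDe+\bx\bet^T].
\]
Since $(\bR\bW)^H\bR\bW\succeq\bGa/4$, inequality (\ref{logdet}) gives
$\vol(\bX)\le e^{p/2+5M^4S}\vol(\bR\bW)$. Appending rows does not decrease a
volume, and $\bX\bN$ has orthonormal columns. So (\ref{Theta}) gives
\[
\vol(\bR\bW+\bF)
\le\vol\Bigl(\bX+\begin{bmatrix}\bF\\ \mathbf 0\end{bmatrix}\Bigr)
\le\vol(\bX)\,\Theta([\bZ,\mathbf 0]\bN)\,\Theta([\mathbf 0,\bDe]\bN)\,
\Theta([\mathbf 0,\bx\bet^T]\bN).
\]
We have $\bX^H\bX\succeq(\bGa+\bD)/4$, so $\frac12\bD^{1/2}\bN$ and
$\frac12(\bGa+\bD_0)^{1/2}\bN$ are contractions. The first $\Theta$ factor is
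therefore at most $(1+4KM)^p$, and the third is at most
$1+2(\sum_j|\eta_j|^2/d_j)^{1/2}$. By (\ref{trace}) with $a=4K$, the second is at
most $e^{32KM^2S}$. It remains to note that $e^{1/2}(1+4KM)\le9KM$.
\end{proof}

The following theorem is the multistep counterpart of (\ref{onestep}). Each step
costs a factor $e^{c_1e_j}$ in the bound, however the errors are correlated.

\begin{Thm}\label{multi}
Every run of Algorithm~{\rm\ref{alg}} that satisfies {\rm(\ref{hyp})} has
$\dim\cV_{k+1}=p+k$ and
\begin{align}
s_{k+1}&\le2K(9KM)^p\,\rho^k\,e^{c_1S_k}\,s_1,\label{multi1}\\
\min_{j\le k}\|\bu_j\|&\le85\sqrt{c_1}\,KM(9KM)^p\,k\,\rho^k\,e^{c_1S_k}.
\label{multi2}
\end{align}
\end{Thm}

\begin{proof}
The dimension is given by Theorem~\ref{cond}. Put
$\hat\by_j=\by_j/\|\tilde\bu_j\|$ and $\hat\bff_j=\bff_j/\|\tilde\bu_j\|$. By
(\ref{hyp}) and (\ref{angle}),
\begin{equation}\label{hats}
\|\hat\bff_j\|\le2\eps_j,\qquad \|\bPi\hat\by_j\|\le2K,\qquad
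\|\hat\by_j\|\le2/\|\bu_j\|.
\end{equation}
From $\bw_j=(\bB_0+\bx\ba^H-\theta_j\bI)\hat\by_j+\hat\bff_j$ we get, for finite
$z\in\cD$,
\begin{equation}\label{ident}
\bR(z)\bigl(\bw_j+(\theta_j-z)\hat\by_j\bigr)
=\hat\by_j+\bR(z)\hat\bff_j+\frac{\ba^H\hat\by_j}{z_0-z}\,\bx .
\end{equation}
Subtracting the same identity at $z=\mu$ gives
\[
\bR(z)\bigl(\bw_j+(\theta_j-z)\hat\by_j\bigr)=\bR\bw_j+\bde_j(z)+\eta_j(z)\bx,
\]
where
\begin{align*}
\bde_j(z)&=(\bR(z)-\bR)\hat\bff_j+(\theta_j-\mu)\bR\bPi\hat\by_j,\\
\eta_j(z)&=\Bigl(\frac1{z_0-z}-\frac1{z_0-\mu}\Bigr)\ba^H\hat\by_j
+\frac{\theta_j-\mu}{z_0-\mu}\,\bx^H\hat\by_j .
\end{align*}
By (\ref{hats}) and $|\theta_j-\mu|\le3M$, we have $\|\bde_j(z)\|\le4Ke_j$ and
$|\eta_j(z)|\le14KM/\|\bu_j\|$. The vector $\hat\by_j$ is a combination of the
columns of $\bW$ that precede $\bw_j$. Hence there is a unit upper triangular
matrix $\bU(z)$ such that
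\begin{equation}\label{key}
\bR(z)\bW\bU(z)=\bR\bW+\bigl[(\bR(z)-\bR)\bV_1,\ \bDe(z)+\bx\bet(z)^T\bigr],
\end{equation}
with $\bDe(z)=[\bde_1(z),\ldots,\bde_k(z)]$. The factor $\bU(z)$ may be very
large, but it does not change volumes.

Let $\bF(z)$ be $\bR(z)\bW$ or $\bPi\bR(z)\bW$. By the Cauchy--Binet formula,
$\vol\bF(z)$ is the norm of an analytic vector of minors, so its logarithm is
subharmonic or identically $-\infty$. Also $\vol\bF(z)=O(|z|^{-k})$ at infinity.
The extended maximum principle on $\cD\setminus\{\infty\}$, applied to
$\log(\vol\bF(z)/b)+kg(z,\infty)$, shows that
\begin{equation}\label{maxp}
\vol\bF(z)\le b\ \hbox{ on }\cD\quad\Longrightarrow\quad
\vol\bF(\mu)\le b\rho^k .
\end{equation}

To prove (\ref{multi1}), we may assume $s_1>0$. Let
$\bSi=\diag(1/s_1,1,\ldots,1)$. By the choice of $\bV_1$, the matrix
$\bPi\bV_1\bSi$ has orthonormal columns, so
$\bZ(z)=\bR(z)\bPi\bV_1\bSi-\bR\bV_1$ has norm at most $2K$. Multiply (\ref{key})
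by $\bPi$ and extract the factor $s_1$ from the first column. This gives
\[
\vol(\bPi\bR(z)\bW)=s_1\vol\bigl(\bPi(\bR\bW+[\bZ(z),\bDe(z)])\bigr)
\le s_1(9KM)^pe^{c_1S_k}\vol(\bR\bW),
\]
where we dropped $\bPi$ and used Lemma~\ref{volume} with $\bet=\mathbf 0$ and
$d_j\downarrow e_j$. For orthonormal $\bV$ we have
$\det(\bV^H\bPi\bV)=1-\|\bV^H\bx\|^2$, and therefore
$\vol(\bPi\bR\bW)=\vol(\bR\bW)\sin\angle(\bR\cV_{k+1},\bx)$. Now (\ref{maxp})
yields
\[
\sin\angle(\bR\cV_{k+1},\bx)\le(9KM)^p\rho^ke^{c_1S_k}s_1 .
\]
The matrix $\bR^{-1}/(z_0-\mu)$ fixes $\bx$, maps $\bR\cV_{k+1}$ onto
$\cV_{k+1}$, and has norm at most $2K$. This proves (\ref{multi1}).

For (\ref{multi2}), put $m=\min_{j\le k}\|\bu_j\|\le3M$. Apply
Lemma~\ref{volume} to (\ref{key}) with $d_j=e_j+1/(c_1k)$, then apply
(\ref{maxp}) to $\bR(z)\bW$, and divide by $\vol(\bR\bW)>0$. We obtain
\[
1\le\rho^k(9KM)^pe^{1+c_1S_k}\Bigl(1+\frac{28\sqrt{c_1}\,KMk}{m}\Bigr)
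\le\rho^k(9KM)^pe^{c_1S_k}\,\frac{85\sqrt{c_1}\,KMk}{m}.\qedhere
\]
\end{proof}

For harmonic extraction, (\ref{hyp}) asks only that $\eps_j\le1/4$ and
$\theta_j\in\cD$, so Theorem~\ref{multi} places no other restriction on the
initial subspace. We next remove the factor $e^{c_1S_k}$ when the $e_j$ are
small. This is possible because a resolvent bound persists on a slightly larger
domain.

\begin{Lem}\label{enlarge}
There is a domain $\cD'$ that contains the disk $|z-\mu|<1/(2K)$, satisfies
Assumption~{\rm\ref{ass1}} with $2K$ in place of $K$, and has a Green's function
$g'$ with
\[
G':=g'(\mu,\infty)\ge G+\frac{G}{15K\log(5K)} .
\]
\end{Lem}

\begin{proof}
Since $\|\bL\|\le1$, the domain $\cD_1=\cD\cup\{|z|>2\}$ satisfies
Assumption~\ref{ass1} with the constant $K$. Its Green's function satisfies
$g_1\ge g$. Let $t=1+1/(4K)$ and
\[
\cD'=\cD_1\cup t^{-1}\cD_1\cup\{|z-\mu|<1/(2K)\}.
\]
A point of $\cD'\setminus\cD_1$ has modulus at most $2$ and lies within $1/(2K)$
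of a point of $\cD_1$. Hence $\sep(z,\bL)\ge1/(2K)$ on $\cD'$.

The function $h=g'(\cdot,\infty)-g_1(\cdot,\infty)$ is nonnegative and harmonic
on $\cD_1$, including at $\infty$. From $g'(z,\infty)\ge g_1(tz,\infty)$ for
large $|z|$ we get $h(\infty)\ge\log t\ge1/(5K)$. Harnack's inequality in $|z|>2$
gives $h\ge1/(15K)$ on the circle $|z|=4$. On that circle,
$g_1(z,\infty)\le\log(K|z-z_0|)\le\log(5K)$. By the extended maximum principle,
$h\ge g_1(\cdot,\infty)/(15K\log(5K))$ on $\cD_1\cap\{|z|<4\}$, and in particular
at $\mu$.
\end{proof}

We can now specify the inner tolerance. With $G_0=\min\{G,1\}$ and
$\Xi=5KM/G_0$, let
\begin{equation}\label{epsstar}
\eps_*=\frac{10^{-6}\,G_0^2}{K^2M^5\log\Xi}.
\end{equation}

\begin{Cor}\label{cor}
Suppose that $\chi s_1\le\eps_*$, and that $\eps_j\le\eps_*$ and
$|\theta_j-\mu|\le\eps_*/(2K)$ for $j\le k$. Then $\dim\cV_{k+1}=p+k$ and
\begin{equation}\label{rate}
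s_{k+1}\le4K(18KM)^p\rho^ks_1,\qquad
\min_{j\le k}\|\bu_j\|\le c_2(18KM)^p\rho^k,
\end{equation}
where $c_2=5\cdot10^4K^{5/2}M^3G^{-1}\log(5K)$.
\end{Cor}

\begin{proof}
Condition (\ref{hyp}) holds for $\cD'$. Apply Theorem~\ref{multi} with $\cD'$ and
$2K$. The quantities (\ref{ej}) are then at most $3\eps_*$, and the constant
replacing $c_1$ is at most $69KM^4$. Put $b=G/(30K\log(5K))$. Then $G'\ge G+2b$
and $207KM^4\eps_*\le b$. So the factor corresponding to $\rho^ke^{c_1S_k}$ is at
most $\rho^ke^{-bk}$. Finally, $ke^{-bk}\le1/b$.
\end{proof}

\section{Selection of Ritz values and convergence with a fixed inner tolerance}
\label{sec:ritz}

Corollary~\ref{cor} requires a Ritz value near $\mu$ at every step. For a general
matrix, the bound of Jia and Stewart \cite{jiastewart} on the distance from $\mu$
to the nearest Ritz value is of order $s_j^{1/\dim\cV_j}$. This is too weak here,
since it does not become small when $s_j$ decays like $\rho^j$. We improve it by
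using the fact that the search subspaces are nearly invariant in the trace norm.

\begin{Lem}\label{invariant}
Assume {\rm(\ref{hyp})}, and let $\bV$ and $\bH$ be as in
Lemma~{\rm\ref{single}} for $\cV=\cV_{k+1}$. Then
\[
\|\bV\bH-\bB_0\bV\|_*\le216KM^5(p+S_k).
\]
\end{Lem}

\begin{proof}
Let $\bP$ and $\bP'$ be the orthogonal projectors onto $\cV$ and onto
$\cV+\Span\{\bx\}+\bR\cV_1$, and let $\bF=(\bI-\bP')\bR\bP$. By (\ref{ident}) at
$z=\mu$,
\[
\bF\bw_j=(\bI-\bP')\bigl(\bR\hat\bff_j+(\mu-\theta_j)\bR\bPi\hat\by_j\bigr).
\]
Thus $\bF\bW=[\mathbf 0,\bDe]$, where the $j$th column of $\bDe$ has norm at most
$2Ke_j$. Take $d_j=e_j$ in Theorem~\ref{cond} and write
$\bP=\bW(\bGa+\bD_0)^{-1}\bW^H+\bY$. Then $\bY\succeq\mathbf 0$ and
$\tr\bY=\tr(\bD_0(\bGa+\bD_0)^{-1})$. Since $\bF=\bF\bP$, $\|\bF\|\le K$ and
$\|(\bGa+\bD_0)^{-1/2}\bW^H\|\le1$, the bounds (\ref{trace}) give
$\|\bF\|_*\le8KM^2S_k+10KM^4S_k$. The rank of $\bP'-\bP$ is at most $p+1\le2p$,
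so
\[
\|(\bI-\bP)\bR\bP\|_*\le2Kp+18KM^4S_k .
\]

Let $\tilde\bP$ be the orthogonal projector onto $\bR\cV$. Then
\[
(\bI-\bP)\tilde\bP=(\bI-\bP)\bR\bP\,\bR^{-1}\tilde\bP,\qquad
(\bI-\bP)\bB_0\bP=(\bI-\bP)\bR^{-1}(\bI-\tilde\bP)\bP .
\]
The subspaces $\cV$ and $\bR\cV$ have equal dimension, so $(\bI-\bP)\tilde\bP$
and $(\bI-\tilde\bP)\bP$ have the same singular values. Hence
$\|(\bI-\bP)\bB_0\bP\|_*\le8Kp+72KM^4S_k$. Finally,
\[
\bV\bH-\bB_0\bV=\bQ\bx\ba^H\bV-(\bI-\bQ)(\bI-\bP)\bB_0\bV
\]
has trace norm at most $4M+3M(8Kp+72KM^4S_k)$.
\end{proof}

The next theorem replaces the dimension in the exponent of the Jia--Stewart bound
by a multiple of this trace norm. Locating eigenvalues through function theory
applied to a determinant with a trace norm bound is a standard idea in spectral
theory; see, e.g., \cite{demuth}.

\begin{Thm}\label{ritz}
Suppose that $\cD$ contains the disk $|z-\mu|<1/(2K)$. Let $\cV$ be any subspace
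with $s=\sin\angle(\cV,\bx)\le1/(2M)$, let $\bV$ and $\bH$ be as in
Lemma~{\rm\ref{single}}, and let $\tau>0$ satisfy
$\tau\ge K\|\bV\bH-\bB_0\bV\|_*$. Then the distance $\delta$ from $\mu$ to the
nearest Ritz value satisfies
\[
\min\Bigl\{\delta,\frac1{2K}\Bigr\}\le12K\,(4KMs)^{G/(3\tau)} .
\]
\end{Thm}

\begin{proof}
Let $t$ be the left side, and assume $t>0$. With $\bE=\bV\bH-\bB_0\bV$, define
\[
\bF(z)=\bR(z)\bV(\bH-z\bI)=\bV+\bR(z)\bE,\qquad \psi(z)=\log\vol\bF(z).
\]
The function $\psi$ is subharmonic on $\cD$ and $\psi(\infty)=0$. By
(\ref{Theta}), $\psi\le\tau$. Let $\bc=\bV^H\bx/\|\bV^H\bx\|$, and let
$[\bc,\bY]$ be unitary. Since $\|\bPi\bV\bc\|=s$, the vector
$\bF(\mu)\bc=\bR\bQ(\bB-\mu\bI)\bPi\bV\bc$ has norm at most $4KMs$. Again by
(\ref{Theta}), $\vol(\bF(\mu)\bY)\le e^\tau$. Therefore
\begin{equation}\label{psimu}
\tau-\psi(\mu)\ge\log\frac1{4KMs}.
\end{equation}

Let $z_1$ maximize $\psi$ on the circle $|z-\mu|=t/2$, where $\psi$ is finite.
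Comparison with the Green's function of $\{|z-z_0|>1/K\}$ gives, on this circle,
\[
g(z,\mu)\le\log\frac{K\,\bigl|K^{-2}-(z-z_0)\overline{(\mu-z_0)}\bigr|}{|z-\mu|}
\le\log\frac{12K}{t}=:\ell .
\]
By the extended maximum principle,
$\psi(z)-\tau+(\tau-\psi(z_1))\,g(z,\mu)/\ell\le0$ on the part of $\cD$ outside
the circle. At $z=\infty$ this reads
\begin{equation}\label{psiz1}
\tau-\psi(z_1)\le\tau\ell/G .
\end{equation}

Let $\bX$ be an orthonormal basis of $\bR(z_1)\cV$, and put
$\varphi(z)=\det(\bX^H\bF(z))$. Then $\log|\varphi|\le\psi$, with equality at
$z_1$. The resolvent identity gives
\[
\bX^H\bF(z)=\bigl(\bI+(z-z_1)\bX^H\bR(z)\bX\bigr)\,\bigl(\bX^H\bR(z_1)\bV\bigr)
\,(\bH-z\bI).
\]
For $|z-\mu|<t$ all three factors are nonsingular, because $K|z-z_1|\le3/4$ and
$t\le\delta$. So $\tau-\log|\varphi|$ is nonnegative and harmonic in this disk,
and Harnack's inequality yields
\[
\tau-\psi(\mu)\le\tau-\log|\varphi(\mu)|\le3(\tau-\psi(z_1)).
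\]
Together with (\ref{psimu}) and (\ref{psiz1}), this gives
$\log(1/(4KMs))\le3\tau\ell/G$, which is the assertion.
\end{proof}

Along a run, both $\log(1/s)$ and $\tau$ grow linearly with $k$, but the slope of
$\tau$ is proportional to the inner tolerance. This keeps a Ritz value close to
$\mu$ and leads to our main result. Put
\[
k_0=\frac{p}{3\eps_*},\qquad
s_*=\min\Bigl\{\frac{\eps_*}{32KM},\ \frac{\rho^{k_0}}{32K^2M(18KM)^p}\Bigr\}.
\]

\begin{Thm}\label{main}
Let Assumptions~{\rm\ref{ass1}} and~{\rm\ref{ass2}} hold. Consider any run of
Algorithm~{\rm\ref{alg}} in which $\sin\angle(\by_1,\bx)\le s_*$, all
$\eps_j\le\eps_*$, and each $\theta_j$ is a Ritz value of $\cV_j$ nearest to
$\theta_1$. Then every expansion increases the dimension, and for every $k$,
\[
\sin\angle(\cV_{k+1},\bx)\le4K(18KM)^p\,\rho^k\sin\angle(\cV_1,\bx),\qquad
\min_{j\le k}\|\bu_j\|\le c_2(18KM)^p\rho^k .
\]
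Moreover, $\sin\angle(\by_j,\bx)\le K\|\bu_j\|$ and
$|\theta_j-\mu|\le4KM\|\bu_j\|$ at every step.
\end{Thm}

\begin{proof}
We have $s_1\le s_*\le\eps_*$. We prove by induction that
\begin{equation}\label{ind}
|\theta_j-\mu|\le\eps_*/(2K).
\end{equation}
By (\ref{three}), $|\theta_1-\mu|\le4Ms_*\le\eps_*/(8K)$. Suppose that
(\ref{ind}) holds for $j\le k$. Corollary~\ref{cor} and the choice of $s_*$ give
\[
8KMs_{k+1}\le\rho^{k+k_0}.
\]
Apply Lemma~\ref{invariant} and Theorem~\ref{ritz} to $\cV_{k+1}$, with $\cD'$
and $2K$ in place of $\cD$ and $K$. We may take
\[
\tau=216(2K)^2M^5(p+3\eps_*k)=2592K^2M^5\eps_*(k+k_0).
\]
Since $G'\ge G$, we obtain
\[
\min\Bigl\{\delta,\frac1{4K}\Bigr\}
\le24K\exp\Bigl(-\frac{G^2}{7776K^2M^5\eps_*}\Bigr)
\le24K\,\Xi^{-128}\le\frac{\eps_*}{4K}.
\]
The last step uses $96K^2/\eps_*\le10^6\,\Xi^6$ and $\Xi\ge5$. Hence
$\delta\le\eps_*/(4K)$, and the selection rule gives
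$|\theta_{k+1}-\mu|\le\delta+2|\theta_1-\mu|\le\eps_*/(2K)$. This proves
(\ref{ind}), and Corollary~\ref{cor} gives the assertions on the dimension and
the rates.

For the last assertion, we show that $\sep(\theta_j,\bL)\ge1/K$. The function
$\log\|\bR(z)\|$ is subharmonic on $\cD\setminus\{\infty\}$, is at most $\log K$,
and is at most $-\log|z|+O(1)$ at infinity. The argument for (\ref{maxp}) gives
$\|\bR\|\le Ke^{-G}$, so $\sep(\mu,\bL)\ge(1+G)/K$. Since $\eps_*\le G$,
(\ref{ind}) yields $\sep(\theta_j,\bL)\ge1/K$, which is all that the inequality
in (\ref{angle}) requires. The bound on $|\theta_j-\mu|$ then follows from
(\ref{three}).
\end{proof}

The number $s_*$ is very small, and Theorem~\ref{main} controls the best Ritz
pair so far rather than the latest one. Both points improve if the desired
eigenvalue dominates in the sense of the field of values. In that case we may
select the Ritz value $\theta$ of largest modulus, that is, the $\nu$ nearest to
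$\sigma$, as in the experiments of \cite{jiali}. Define
\[
\gamma=|\mu|-\max_{z\in\cF(\bL)}|z|\quad\hbox{if }\bC=\bI,\qquad
\gamma=\frac{|\mu|d_\sigma-1}{\|\bC\|}\quad\hbox{if }\bC=\bA-\sigma\bI .
\]
Then $\gamma\le1$. With harmonic extraction, $\gamma>0$ for every normal $\bA$,
even for interior targets. With standard extraction, $\gamma>0$ means
$d_\sigma>|\lambda-\sigma|$.

\begin{Lem}\label{dominant}
Let $\gamma>0$ and $s=\sin\angle(\cV,\bx)\le\gamma^2/(100M^3)$. Then every Ritz
pair of $\cV$ with largest $|\theta|$ satisfies $|\theta-\mu|\le48M^3s/\gamma$
and $\sin\angle(\by,\bx)\le14Ms/\gamma$.
\end{Lem}

\begin{proof}
Let $\bC_1=\bC/\|\bC\|$. Then $\bC_1\bx=c\,\bx$, where $1/M\le|c|\le1$ because
$|\bx^H\hC\bx|\ge1$. For unit $\bv\perp\bx$, the definition of $\gamma$ gives
$|\bv^H\bC_1(\bB-z\bI)\bv|\ge\gamma$ when $|z|\ge|\mu|$. This quantity is
therefore at least $\gamma/2$ on the set
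$\mathcal A=\{|\mu|-\gamma/2\le|z|\le2M\}$.

Choose an orthonormal basis $\bV=[\bv_1,\bV']$ of $\cV$ with $\bV'\perp\bx$, so
that $\|\bPi\bv_1\|=s$. For $z\in\mathcal A$, the matrix
$\bT(z)=\bV^H\bC_1(\bB-z\bI)\bV$ has norm at most $3M$, and its trailing block
has an inverse of norm at most $2/\gamma$. Since
$\bC_1(\bB-z\bI)-c(\mu-z)\bI$ annihilates $\bx$, the first column of $\bT(z)$
differs from $(c(\mu-z),0,\ldots,0)^T$ by at most $6Ms$. The Ritz values in
$\mathcal A$ are the zeros of the Schur complement $\varphi(z)$ of the trailing
block, and
\[
|\varphi(z)-c(\mu-z)|\le6Ms(1+6M/\gamma)\le48M^2s/\gamma<\gamma/(2M).
\]
By Rouch\'e's theorem, $\varphi$ has a zero in the disk $|z-\mu|<\gamma/2$, whose
closure lies in $\mathcal A$. So a Ritz value $\theta$ of largest modulus lies in
$\mathcal A$, and $\varphi(\theta)=0$ gives the first bound. The trailing rows of
$\bT(\theta)\bV^H\by=\mathbf 0$ give $\|\bV'^H\by\|\le12Ms/\gamma$, whence
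$\|\bPi\by\|\le s+12Ms/\gamma$.
\end{proof}

\begin{Thm}\label{nearest}
Let Assumption~{\rm\ref{ass1}} hold and let $\gamma>0$. Consider any run of
Algorithm~{\rm\ref{alg}} in which all $\eps_j\le\eps_*$, each $\theta_j$ is a
Ritz value of largest modulus, and
\[
\sin\angle(\cV_1,\bx)\le\frac{\gamma}{100M^3}\min\Bigl\{\gamma,\frac{\eps_*}K\Bigr\}.
\]
Then {\rm(\ref{rate})} holds for every $k$, and
\[
\sin\angle(\by_{k+1},\bx)\le\frac{56KM}{\gamma}(18KM)^p\rho^k\sin\angle(\cV_1,\bx).
\]
\end{Thm}

\begin{proof}
Assumption~\ref{ass2} follows from $\gamma>0$. Since $s_j\le s_1$,
Lemma~\ref{dominant} gives $|\theta_j-\mu|\le\eps_*/(2K)$ and
$\sin\angle(\by_j,\bx)\le14Ms_j/\gamma$ at every step. Apply Corollary~\ref{cor}.
\end{proof}

{\em Remark.} For harmonic SIRA, Theorem~\ref{form} turns the condition
$\eps_j\le\eps_*$ into the computable stopping test
$\|\br-(\bA-\sigma\bI)\tilde\bu_S\|\le\eps_*\|\br\|$, which has the form used in
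\cite{jiali,jiali2}. Here $\eps_*$ depends only on $K$ and $G$. It does not
depend on $\|\bA\|$, on the outer tolerance, or on the inner solver and its
preconditioner.

\section{Lower bounds and examples}\label{sec:ex}

We show that Assumption~\ref{ass2} cannot be dropped, and that the tolerance must
decrease with $K$. For the exact JD method with variable shifts, stagnation has
been studied by Wu and Pang \cite{wupang}. Here the target is fixed and the
subspace grows at every step. Let
\[
\omega=\min_{\bv\ne\mathbf 0}\frac{|\bv^H\bL\bv|}{\|\bv\|\,\|\bL\bv\|}.
\]
Since $\bL=(\bA_2-\sigma\bI)^{-1}$, we have $\omega=0$ if and only if
$\sigma\in\cF(\bA_2)$.

\begin{Thm}\label{stag}
Let $\eps>\omega$. Arbitrarily close to $\bx$ there are unit vectors $\by$, not
eigenvectors, with the following property. Each of the standard SIRA and JD
methods has a run from $\cV_1=\Span\{\by\}$, with relative inner errors at most
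$\eps$, in which $\dim\cV_j=j$ and $(\theta_j,\by_j)=(\theta_1,\by)$ for
$j=1,\ldots,n-1$.
\end{Thm}

\begin{proof}
Let the unit vector $\bv$ attain $\omega$, and put $\br_0=\bX_\perp\bv$ and
$\bh=\bX_\perp(\bA_2-\lambda\bI)^{-1}\bv$. For $t>0$ let
$\by=(\bx+t\bh)/\|\bx+t\bh\|$, $\nu=\by^H\bA\by$ and $\br=\bA\by-\nu\by$. Then
$\bPi\br=t\br_0+O(t^2)$, and $\by^H\br=0$ gives $\bx^H\br=O(t^2)$. So
$\br/\|\br\|\to\br_0$ as $t\to0$. Now $\bu_S=\bB\br$, and $\bu_J$ is a multiple
of $(\bI-\by\by^H)\bB\br$. For either solution $\bu$, the limit of
$|\br^H\bu|/(\|\br\|\|\bu\|)$ is therefore at most
$|\br_0^H\bB\br_0|/\|\bPi\bB\br_0\|=\omega$. Fix a small $t$ for which this ratio
is less than $\eps$.

The admissible approximate solutions then include a nonempty relatively open
subset of $\br^\perp$ for SIRA, and of $\{\br,\by\}^\perp$ for JD. As long as
$\by\in\cV_j\subsetneq\br^\perp$, we can choose one that lies in $\br^\perp$ but
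not in $\cV_j$. Then $\br\perp\cV_{j+1}$, so the initial pair is still a Ritz
pair and can be selected again.
\end{proof}

These runs obey the selection rule of Theorem~\ref{main}. The same $\by$, padded
with zeros, works for $\diag(\bA,\lambda_2\bI)$ of any order, and the padding
changes neither $K$ nor $G$. Hence, whenever $\sigma\in\cF(\bA_2)$, no positive
tolerance gives the standard methods a residual bound $c\rho^k$ with $c$
independent of the order.

In the examples, $\be_i$ is the $i$th coordinate vector, $\sigma=0$ and
$\bx=\be_1$. We write
$\mathcal K_m(\bB,\by)=\Span\{\by,\bB\by,\ldots,\bB^{m-1}\by\}$. The first
example shows that the stagnation can be due to the inner errors alone, and that
it also occurs when the $\nu$ nearest to $\sigma$ is selected.

\begin{Exm}
Let $\bA=\diag(1,-2,2,3,\ldots,3)$, and start standard SIRA from a unit multiple
$\by$ of $\be_1+t\be_2+3t\be_3$. Then $\nu=1+6t^2/(1+10t^2)$. For
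$\bu=\bB\br$, a direct calculation gives
\[
\br^H\bu=-36t^4+O(t^6),\qquad \|\br\|\,\|\bu\|=9t^2+O(t^4).
\]
Given $\eps>0$, fix a small $t>0$ with
$0<|\br^H\bu|<\frac\eps2\|\br\|\,\|\bu\|$. Put
$\mathcal E=\Span\{\be_1,\be_2,\be_3\}$.

In the exact method, $\cV_2=\Span\{\by,\bu\}=\mathcal K_2(\bB,\by)$. The vector
$\by$ is not a Ritz vector of $\cV_2$, since $\br^H\bu\ne0$. No value $\nu$
extracted from $\cV_2$ equals $\sigma$, since
$[\by,\bu]^H\bA[\by,\bu]=\diag(\nu,\br^H\bu)$ is nonsingular. Hence
$\cV_3=\mathcal K_3(\bB,\by)=\mathcal E$, which contains $\bx$.

In the inexact method, replace $\bu$ by its projection onto the plane
$\mathcal U=\mathcal E\cap\br^\perp$, so that $\cV_2=\mathcal U$. The residuals
of both Ritz vectors of $\mathcal U$ are nonzero multiples of $\br$. Whichever of
the two is selected, the exact inner solution is a multiple of $\bu$ and lies
within relative distance $\eps/2$ of $\mathcal U$. The remaining error can be
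spent on a new coordinate vector. This yields
\[
\cV_j=\mathcal U\oplus\Span\{\be_4,\ldots,\be_{j+1}\},\qquad 2\le j\le n-1,
\]
and the only additional value $\nu$ is $3$. Thus
$\sin\angle(\cV_j,\bx)=|\br^H\bx|/\|\br\|>0$ stays constant until $j=n-1$,
although the exact method captures $\bx$ after two expansions. This is consistent
with (\ref{onestep}), because $\tilde\eps$ is not small after the first step.
\end{Exm}

\begin{Exm}
Let $\bJ$ be the cyclic forward shift of order $n-1$. For $0\le\eps\le1$ put
\[
\bB_\eps=\diag\bigl(1,\ \tfrac12\bI+(\tfrac14+\tfrac\eps8)\bJ\bigr),
\]
and let $\bB$ be this matrix with $\eps=0$. Then $\bA=\bB^{-1}$ is normal,
$\|\bA\|\le4$ and $d_\sigma\ge4/3$. For both choices of $\bC$ we have $M\le288$
and $\gamma\ge1/12$. Start Algorithm~\ref{alg} from $\be_1+\xi\be_2$ and select a
Ritz value of largest modulus. If $\xi>0$ is below an absolute constant,
Lemma~\ref{dominant} gives $|\theta_j-1|\le1/8$. Then
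$\sep(\theta_j,\bL)\ge1/8$ and $\|\bPi\by_j\|\le8\|\bu_j\|$. So
$\tilde\bu_j=(\bB_\eps-\theta_j\bI)\by_j$ has relative error at most $\eps$.

With this choice and $q=\frac12+\frac\eps4$, we have, for $k\le n-2$,
\[
\cV_{k+1}\subset\mathcal K_{k+1}(\bB_\eps,\be_1+\xi\be_2)
=\Span\{\be_1+\xi q^i\be_{i+2}:0\le i\le k\}.
\]
The distance from $\bx$ to this Krylov subspace is
$(1+\xi^{-2}\sum_{i=0}^kq^{-2i})^{-1/2}$, which lies between $\xi q^k/2$ and
$\xi q^k$. For $\eps=0$ the inclusion is an equality, by (\ref{three}). Thus the
exact method converges with the factor $1/2$, and the inexact run with a factor
no better than $1/2+\eps/4$.

For $K>8$, the domain $\cD=\{|z-\frac12|>\frac14+\frac1K\}$ satisfies
Assumption~\ref{ass1} with $\rho=\frac12+\frac2K$, and $q>\rho$ when $\eps>8/K$.
Therefore (\ref{rate}) fails in general for tolerances above $8/K$, however
accurate the starting vector is.
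\end{Exm}

\section{Conclusions and future work}\label{sec:concl}

We have extended the one-step theory of Jia and Li to the whole unrestarted
iteration for general matrices. From a sufficiently accurate start and with
suitably selected Ritz values, a fixed inner tolerance preserves the convergence
factor that potential theory gives for the exact method. For harmonic extraction
this needs no further condition on the matrix. For standard extraction it holds
when the target lies outside the field of values of the deflated matrix, and
otherwise arbitrarily small inner errors can make the method stagnate.

Several questions remain. For fixed $G$ and $M$, we have shown that a tolerance
of order $1/(K^2\log K)$ is sufficient and that it cannot exceed order $1/K$ in
general. We do not know the correct exponent. The initial accuracy required in
Theorem~\ref{main} is probably much higher than necessary. Restarting, refined
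extraction and variable shifts are not covered by our analysis.

\end{document}
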